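\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bZ}{\boldsymbol{Z}}

\begin{document}
\pagestyle{plain}

\title{Single-Server Private Information Retrieval with Coded Side Information and a Short Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-server private information retrieval with coded side information (PIR-CSI), a user knows one linear combination of $M$ out of $K$ messages. We consider the case in which the user wants a message that is not among these $M$. If the combination is uniformly random and hidden from the server, the optimal download is known to be $\lceil K/(M+1)\rceil$ messages. We ask how many bits have to be hidden when the distribution of the combination is public and may be designed. If $M+1$ divides $K$, we show that the optimal download is possible only when the support is uniform over all $M$-subsets. A small loss in download, however, allows a far shorter secret. For every $0<\epsilon<1$, every fixed finite field of characteristic at least $\lceil 3/\epsilon\rceil^2$, and all $1\le M\le K/2$, we construct a distribution with $O(K^{\epsilon})$ bits of entropy and a perfectly private, zero-error protocol with average download $O(K^{1+\epsilon}/M)$. If the characteristic grows slowly with $K$, then $K^{\epsilon}$ can be replaced by $K^{o(1)}$ in both bounds. For $M=\lfloor K/2\rfloor$ and a fixed field, we prove that a secret of $O(K^\epsilon)$ bits forces the loss of a factor $\Omega(\log K)$.
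\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user obtain one of $K$ messages without disclosing which one. With one server and information-theoretic privacy, all $K$ messages have to be downloaded~\cite{CGKS}. Kadhe \emph{et al.}~\cite{Kadhe} showed that the download falls to $\lceil K/(M+1)\rceil$ messages if the user already holds $M$ random messages whose indices the server does not know. Heidarzadeh, Kazemi, and Sprintson~\cite{HKS} then showed that a single random linear combination of these $M$ messages gives the same optimal download. Their problem, PIR with coded side information (PIR-CSI), has since been studied with stronger privacy requirements~\cite{HKSjournal,LuJafar} and with several servers~\cite{Kazemi}.

These works take the support of the combination to be uniformly distributed. The user must therefore keep at least $\log\binom{K}{M}$ secret bits in addition to the combination itself. This is at odds with one of the motivations of~\cite{HKS}, in which the side information comes from an erasure code. Such a code is normally public, and only the position of the user's symbol can be hidden. A uniform support then requires a code of length at least $\binom{K}{M}$.

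In this paper, we let the distribution of the combination be part of the design, and study how its entropy, which we call the \emph{secret length}, trades off against the download. We keep the other requirements of Model~I of~\cite{HKS}. The user holds one combination of exactly $M$ messages, the demand is uniform over the other messages, and privacy and decoding are perfect.

Parities of random subsets also serve as hints in PIR with client preprocessing. There, the subsets can be described briefly using pseudorandomness, at the price of computational privacy~\cite{PPY,CK}; see~\cite{ISW} for information-theoretic results on that model. Our problem is also related to two-server PIR, since the side information can be viewed as the answer of another server. Subpolynomial communication for two servers was first obtained by Dvir and Gopi~\cite{DG} (see also~\cite{GKS}), with many symbols in each answer. The recent preprint~\cite{PSM} gives quasipolynomial-size private simultaneous messages, together with improved PIR protocols. We claim no improvement on the communication of two-server PIR. Our problem has a further constraint: the side information is one \emph{sparse} combination, and it has to serve every message that is absent from it.

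\subsection{Main Contributions}
Our main result is that, for $M\le K/2$ and fields of sufficiently large characteristic, the download of~\cite{HKS} can be attained within a factor $O(K^\epsilon)$ with $O(K^\epsilon)$ secret bits. As an example, let $M=\sqrt K$. The protocol of~\cite{HKS} downloads about $\sqrt K$ messages and uses a secret of order $\sqrt K\log K$ bits. Ours downloads $O(K^{1/2+\epsilon})$ messages on average and uses $O(K^\epsilon)$ secret bits. Its query also has only $O(K^{1/2+\epsilon})$ bits on average, whereas the query in~\cite{HKS} lists all $K$ indices. We know of no earlier information-theoretic protocol for this model with such a trade-off.

We also show that some loss is necessary. When $M+1$ divides $K$, the uniform support assumed in~\cite{HKS} is the only one that permits the optimal download. When $M=\lfloor K/2\rfloor$ and the field is fixed, even coming within a constant factor of the optimal download requires $\Omega(K)$ secret bits.

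\section{Problem Formulation}
Let $\F_q$ be a finite field of characteristic $p$, and let $m\ge1$ and $1\le M<K$ be integers. We write $[i]=\{1,\dots,i\}$, and $\log$ denotes the base-two logarithm. The server stores independent messages $X_1,\dots,X_K$, each uniform over $\F_{q^m}$ and thus of entropy $L=m\log q$. For $T\subseteq[K]$, we write $X_T=(X_j)_{j\in T}$, and similarly for other tuples.

A \emph{prior} is a distribution on the vectors in $\F_q^K$ that have exactly $M$ nonzero entries. The server knows the prior. A vector $\bC=(c_1,\dots,c_K)$ is drawn from it, and the user learns $\bC$ and the \emph{side information}
\[
Y=\sum_{j=1}^K c_jX_j .
\]
Let $\bS$ be the support of $\bC$. Given $\bC$, the \emph{demand index} $\bW$ is uniform over $[K]\setminus\bS$. With the uniform prior, this is Model~I of~\cite{HKS}.

The user sends a query $\bQ$, which is a randomized function of $(\bW,\bC)$ with values in a countable set. As in~\cite{HKSjournal}, the triple $(\bW,\bC,\bQ)$ is independent of the messages. The server returns an answer $A$, which is a function of $\bQ$ and the messages. A \emph{protocol} must satisfy the \emph{privacy condition}
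\[
\PP(\bW=w\mid \bQ,X_{[K]})=\frac1K,\qquad w\in[K],
\]
and the \emph{recoverability condition}
\[
H(X_{\bW}\mid A,\bQ,Y,\bW,\bC)=0 .
\]

The \emph{download} of a protocol is $D=H(A\mid\bQ)/L$, and its \emph{rate} is $1/D$. If the answer is a list of elements of $\F_{q^m}$ whose length is determined by the query, then $D$ is at most the average length of this list.

The \emph{secret length} of a prior is $H(\bC)$. In particular, if $Y$ is the symbol in a uniformly random position of a public linear code, then the secret length is at most the logarithm of the length of the code.

\section{Main Results}
Theorem~\ref{thm:conv} bounds the secret length from below, and Theorem~\ref{thm:ach} gives the construction. They are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}, respectively.

\begin{theorem}\label{thm:conv}
For every prior and every protocol, $D\ge\lceil K/(M+1)\rceil$. Moreover:
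\begin{enumerate}
\item[(i)] If $M+1$ divides $K$ and $D=K/(M+1)$, then $\bS$ is uniform over all $M$-subsets of $[K]$. In particular, $H(\bC)\ge\log\binom KM$.
\item[(ii)] If $M\le K/2$, then
\[
H(\bC)\ge\left\lfloor \frac{K}{\lceil 8q^{D}\rceil}\right\rfloor .
\]
\end{enumerate}
\end{theorem}

The first assertion is the converse of~\cite{HKS}, whose proof does not use the uniformity of the prior. Parts (i) and (ii) allow nonlinear answers and messages of any length. The exponential dependence on $D$ in (ii) parallels the bounds for two-server PIR in~\cite{GKST,WdW}.

\begin{theorem}\label{thm:ach}
Let $1\le M\le K/2$, and let $k$ and $d$ be integers with $2\le k\le p$ and $d\ge1$. There exist a prior and a protocol with linear answers, valid for every $m\ge1$, such that $H(\bC)\le H_0$ and $D\le D_0$, where
\begin{align*}
H_0&=d\,p^{O(k)}\,K^{1/k}\,(K/M)^{1/d}\,\log^2K,\\
D_0&=(K/M)\,p^{O(kd)}\,K^{d/k}\,\log^4K .
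\end{align*}
The side information is the symbol in a uniformly random position of a public linear code of length at most $2^{H_0}$. The average query length is $O(D_0H_0)$ bits. All implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $1\le M\le K/2$. In each of the following cases, there exist a prior and a protocol with secret length at most $\Delta$, download at most $\Delta K/M$, and average query length at most $\Delta K/M$ bits.
\begin{enumerate}
\item[(i)] Let $0<\epsilon<1$ and $p\ge\lceil 3/\epsilon\rceil^2$. Then $\Delta=O(K^\epsilon)$, with a constant that depends only on $p$ and $\epsilon$.
\item[(ii)] Let $K$ be sufficiently large and $\sqrt{\log K}\le p\le\log K$. Then
\[
\Delta=2^{O((\log K)^{3/4}(\log\log K)^{1/4})}=K^{o(1)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $d=\lceil3/\epsilon\rceil$ and $k=d^2$, and note that $2/d+1/d^2<\epsilon$. For (ii), take $k=\lceil\sqrt{\log K/\log\log K}\,\rceil$ and $d=\lceil\sqrt k\,\rceil$. Then each of $kd\log p$, $(d/k)\log K$, and $(1/d)\log K$ is $O((\log K)^{3/4}(\log\log K)^{1/4})$.
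\end{proof}

In Corollary~\ref{cor:main}(i), the loss in download cannot be bounded by a constant for all $M$. Indeed, for $M=\lfloor K/2\rfloor$ the uniform prior permits $D\le2$. For fixed $q$, on the other hand, Theorem~\ref{thm:conv}(ii) shows that $H(\bC)=O(K^\epsilon)$ forces
\[
D\ge(1-\epsilon)\log_qK-O(1).
\]
We do not determine the least possible loss. We also do not prove Corollary~\ref{cor:main} in small characteristic, and we make no claim of computational efficiency.

\section{Proof of Converse}\label{sec:conv}
Fix a query $Q$ of positive probability, and let $D_Q=H(A\mid\bQ=Q)/L$, so that $D$ is the average of $D_Q$. Call a vector $C$ \emph{admissible} for $w$ if $\PP(\bW=w,\bC=C\mid\bQ=Q)>0$. By the privacy condition, every $w\in[K]$ has an admissible vector. Choose any such vector $C^{w}$, and let $S_w$ and $Y_w$ be its support and its side information. Then $w\notin S_w$. Since the messages are independent of $(\bW,\bC,\bQ)$, the recoverability condition gives
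\begin{equation}\label{eq:dec}
H(X_w\mid A,Y_w)=0,\qquad w\in[K].
\end{equation}
Here, and whenever $Q$ is fixed, $A$ denotes the answer to $Q$, and entropies are taken over the messages.

\subsection{Proof of Theorem~\ref{thm:conv}(i)}
We first recall the argument of~\cite{HKS}. Put $B_w=S_w\cup\{w\}$. Call $w_1,\dots,w_n$ a \emph{chain} if $w_i\notin B_{w_1}\cup\dots\cup B_{w_{i-1}}$ for all $i$. Given a chain, let $V_i=(X_{w_j},Y_{w_j})_{j\le i}$. The message $X_{w_i}$ is independent of $(V_{i-1},Y_{w_i})$, so~\eqref{eq:dec} yields
\[
H(A\mid V_{i-1})\ge H(A,X_{w_i}\mid V_{i-1},Y_{w_i})=L+H(A\mid V_i).
\]
Hence $D_Q\ge n$. Every chain can be extended until its sets cover $[K]$, and therefore $D_Q\ge\lceil K/(M+1)\rceil$. This proves the first assertion of the theorem.

Now suppose that $D=K/(M+1)$. Then $D_Q=K/(M+1)$ for every $Q$. Thus a chain whose sets cover $[K]$ has exactly $K/(M+1)$ terms, and its sets are disjoint. Extending a chain of two terms shows that
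\begin{equation}\label{eq:disj}
w'\notin B_w\quad\Longrightarrow\quad B_w\cap B_{w'}=\emptyset .
\end{equation}

We claim that $w'\in B_w$ implies $B_{w'}=B_w$. Otherwise, since the two sets have equal size, there is some $w''\in B_{w'}\setminus B_w$. By~\eqref{eq:disj}, $B_{w''}$ is disjoint from $B_w$, so $w'\notin B_{w''}$. By~\eqref{eq:disj} again, $B_{w''}$ is disjoint from $B_{w'}$. This is impossible, because both sets contain $w''$.

The sets $B_w$ therefore form a partition of $[K]$. This partition does not depend on the choice of admissible vectors. To see this, take $w'\in S_w$, and change only $C^w$. The set $B_{w'}$ is unchanged and contains $w$, so the new $B_w$ again equals $B_{w'}$.

It follows that $\bQ$ determines a partition in which $\bS\cup\{\bW\}$ is the block containing $\bW$. By privacy, $\bW$ is uniform and independent of this partition. For every $(M+1)$-set $B$ and every $w\in B$, we get
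\begin{align*}
\frac{\PP(\bS=B\setminus\{w\})}{K-M}
&=\PP(\bS=B\setminus\{w\},\,\bW=w)\\
&=\frac{\PP(B\text{ is a block})}{K}.
\end{align*}
The last expression does not depend on $w$. Thus two $M$-sets that differ by one exchange are equally likely. Any two $M$-sets are joined by a sequence of exchanges, so $\bS$ is uniform. \qed

\subsection{Proof of Theorem~\ref{thm:conv}(ii)}
The proof compares the admissible vectors of a set of demands with their restrictions to the complement of that set.

\begin{lemma}\label{lem:rank}
Fix $Q$ and admissible vectors $C^1,\dots,C^K$. Let $T\subseteq[K]$ have size $n$, and put $\bar T=[K]\setminus T$. Then:
\begin{enumerate}
\item[(a)] At least $n-2D_Q$ vectors occur exactly once in the list $(C^w)_{w\in T}$.
\item[(b)] The restrictions $C^w_{\bar T}$, $w\in T$, span a space of dimension at most $D_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the list contains $a$ distinct vectors. By~\eqref{eq:dec},
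\[
nL=H(X_T)\le H(A)+H(Y_T)\le (D_Q+a)L .
\]
If $b$ vectors occur exactly once, then $a\le b+(n-b)/2$. These two inequalities give (a).

By~\eqref{eq:dec} and $H(Y_w)\le H(X_w)$,
\[
H(Y_w\mid A,X_w)=H(Y_w\mid A)-H(X_w\mid A)\le I(X_w;A).
\]
Since the messages are independent, it follows that
\begin{align*}
H(Y_T\mid X_T)&\le H(A\mid X_T)+\sum_{w\in T}I(X_w;A)\\
&\le H(A\mid X_T)+I(X_T;A)=D_QL .
\end{align*}
The left side is $L$ times the dimension in (b).
\end{proof}

Let $n=\lceil8q^D\rceil$. We may assume that $n\le K$. Given $\bQ$, draw $\bC^1,\dots,\bC^K$ independently, where $\bC^w$ has the conditional distribution of $\bC$ given $\bQ$ and $\bW=w$. Put $\bZ=(\bQ,\bC^1,\dots,\bC^K)$.

Fix a set $T$ of size $n$. Let $\bC'$ be the vector $\bC^w$ for an index $w$ that is uniform over $T$ and independent of $\bZ$. Applying Lemma~\ref{lem:rank} to each value of $\bZ$ and averaging gives
\begin{align*}
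H(\bC'\mid\bZ)&\ge(1-2D/n)\log n,\\
H(\bC'_{\bar T}\mid\bZ)&\le D\log q .
\end{align*}
We have $D\le D\log q\le\log n-3$. Also, $2y(y-3)\le2^y$ for $y\ge3$, so $2D\log n\le n$. Therefore
\begin{equation}\label{eq:two}
H(\bC'_T\mid\bC'_{\bar T})\ge H(\bC'\mid\bZ)-H(\bC'_{\bar T}\mid\bZ)\ge2 .
\end{equation}

By privacy, $\bC'$ is distributed as $\bC$ conditioned on $\bW\in T$. Thus, for a vector $C$ with support $S$,
\[
\PP(\bC'=C)=\PP(\bC=C)\,\frac{|T\setminus S|}{K-M}\cdot\frac Kn\le2\,\PP(\bC=C).
\]
The prior is therefore an equal mixture of the distribution of $\bC'$ and some other distribution. Conditional entropy is concave in the joint distribution, so~\eqref{eq:two} gives $H(\bC_T\mid\bC_{\bar T})\ge1$.

Finally, take $\lfloor K/n\rfloor$ disjoint sets $T$ of size $n$. By the chain rule, $H(\bC)$ is at least the sum of $H(\bC_T\mid\bC_{\bar T})$ over these sets. \qed

\section{Proof of Achievability}\label{sec:ach}
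In~\cite{HKS}, the user inserts its demand into the support of its side information and hides the enlarged set among other sets. If the support is generated from a short seed, then changing the seed to insert one index will disturb many other coefficients. We arrange for these disturbances to lie in a space of small dimension, so that the server can supply all the corrections without knowing the demand.

Lemma~\ref{lem:seed} expands a seed into $K$ field elements with this property. Lemma~\ref{lem:sparse} is used to make the coefficients sparse, and Lemma~\ref{lem:code} makes their number exactly $M$.

\subsection{Expanding a Seed}
The use of derivatives as corrections goes back to Woodruff and Yekhanin~\cite{WY}. We have not examined whether the methods of~\cite{PSM} give a form of the next lemma with better parameters.

\begin{lemma}\label{lem:seed}
Let $2\le k\le p$ and $K\ge2$. For some $t\le p^{O(k)}K^{1/k}$, there exist vectors $u_1,\dots,u_K\in\F_p^t$ and polynomials $f_1,\dots,f_K$ over $\F_p$ in $t$ variables such that, for all $j,w\in[K]$, $z\in\F_p^t$, and $s\in\F_p$,
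\begin{align}
f_j(z+su_w)&=f_j(z)+s\langle\nabla f_j(z),u_w\rangle+s\,\delta_{jw},\label{eq:seed}\\
\langle\nabla f_w(z),u_w\rangle&=0 .\label{eq:diag}
\end{align}
Here $\delta_{jw}$ is $1$ if $j=w$ and $0$ otherwise.
\end{lemma}

\begin{proof}
We first choose a prime $\ell$ that is a primitive root modulo $p$ and satisfies $2p-1\le\ell\le p^{O(1)}$. For $p=2$, take $\ell=3$. For odd $p$, we use Linnik's theorem~\cite[Ch.~18]{IK}: every reduced residue class modulo $a\ge2$ contains a prime that is at most $a^{O(1)}$. We apply it to the class of $g+2p$ modulo $p^2$, where $g\in[p-1]$ is a primitive root modulo $p$.

\emph{An identity for subspaces.}
Let $V=\F_\ell^k$, and let $\pi:V\to\F_\ell^2$ be the projection onto the first two coordinates. The vectors $b_i=(1,i)$, $i\in[2p-1]$, are pairwise linearly independent. For a subspace $E\subseteq V$, define $\nu(E)\in\F_p^{2p-1}$ by
\[
\nu_i(E)=|\{v\in E:\pi(v)=b_i\}|\bmod p .
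\]
Call $E$ \emph{full} if $\pi(E)=\F_\ell^2$. Define $\lambda(E)\in\F_p$ to be $\ell^{\dim E-2}$ if $E$ is full, and $0$ otherwise. If $E$ is full, then $\nu(E)=\lambda(E)\mathbf 1$, where $\mathbf 1$ is the all-one vector. If $E$ is not full, then $\pi(E)$ contains at most one $b_i$, so $\nu(E)$ has at most one nonzero entry.

Let $\sigma_i$ be the elementary symmetric polynomial of degree $i$ in $2p-1$ variables. For $\tau\in\F_p$,
\begin{align*}
\sigma_p(y+\tau\mathbf 1)&=\sum_{i=0}^p\binom{p-1+i}{i}\tau^i\sigma_{p-i}(y)\\
&=\sigma_p(y)+\tau .
\end{align*}
Indeed, $\tau^p=\tau$, and the binomial coefficient is congruent to $0$ modulo $p$ for $0<i<p$ and to $1$ for $i=p$. (These congruences are familiar from proofs of the Erd\H{o}s--Ginzburg--Ziv theorem~\cite{AD}.) We also have
\begin{equation}\label{eq:grad}
\langle\nabla\sigma_p(y),\mathbf 1\rangle=p\,\sigma_{p-1}(y)=0 .
\end{equation}
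Consequently, for every subspace $E$ and every $s\in\F_p$,
\begin{equation}\label{eq:sub}
\sigma_p(y+s\nu(E))=\sigma_p(y)+s\langle\nabla\sigma_p(y),\nu(E)\rangle+s\lambda(E).
\end{equation}
For full $E$, this follows from the two preceding identities. For the other subspaces, it holds because $\sigma_p$ is affine in each variable.

\emph{Isolating the whole space.}
For a subspace $G\subseteq V$ of codimension $i$, put $\mu(G)=(-1)^i\ell^{i(i-1)/2}$. This is the value at $(G,V)$ of the M\"obius function of the subspace lattice~\cite[Sec.~3.10]{Stanley}. Hence $\sum_{G\supseteq F}\mu(G)=0$ for every subspace $F\ne V$. Define $\hat\lambda$ recursively by $\lambda(G)=\sum_{F\subseteq G}\hat\lambda(F)$. For $E\ne V$, we obtain
\begin{equation}\label{eq:mob}
\sum_G\mu(G)\lambda(G\cap E)=\sum_{F\subseteq E}\hat\lambda(F)\sum_{G\supseteq F}\mu(G)=0 .
\end{equation}

Let $\kappa$ be the value of the sum on the left for $E=V$. A full subspace $G$ of codimension $i$ meets $\ker\pi$ in a subspace $G_0$ of codimension $i$ in $\ker\pi$. The number of choices for $G_0$ is the Gaussian binomial coefficient $\binom{k-2}{i}_\ell$. Given $G_0$, there are $\ell^{2i}$ choices for $G$, since $G/G_0$ is a complement of $(\ker\pi)/G_0$ in $V/G_0$. The Gaussian binomial theorem now gives
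\begin{align*}
\kappa&=\sum_{i=0}^{k-2}\binom{k-2}{i}_{\!\ell}\ell^{2i}\,(-1)^i\ell^{i(i-1)/2}\,\ell^{k-2-i}\\
&=\ell^{k-2}\prod_{i=1}^{k-2}(1-\ell^i).
\end{align*}
Since $\ell$ has order $p-1>k-2$ modulo $p$, we have $\kappa\ne0$ in $\F_p$.

\emph{The vectors and the polynomials.}
Let $h=\lceil(\log_\ell K)/k\rceil$, and choose distinct linear maps $\Lambda_1,\dots,\Lambda_K:V\to\F_\ell^h$. Index the coordinates of $\F_p^t$ by $V\times\F_\ell^h$, so that
\[
t=\ell^{k+h}\le\ell^{k+1}K^{1/k}.
\]
Let $u_w$ be the indicator vector of the graph of $\Lambda_w$. For $j\in[K]$ and a subspace $G\subseteq V$, let $y_{j,G}:\F_p^t\to\F_p^{2p-1}$ be the linear map whose $i$th entry at $z$ is
\[
\sum_{v\in G:\ \pi(v)=b_i}z(v,\Lambda_jv).
\]
Then $y_{j,G}(u_w)=\nu(G\cap E_{jw})$, where $E_{jw}=\ker(\Lambda_j-\Lambda_w)$. Define
\[
f_j(z)=\kappa^{-1}\sum_{G\text{ full}}\mu(G)\,\sigma_p(y_{j,G}(z)).
\]
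By~\eqref{eq:sub} and the chain rule for derivatives,
\begin{align*}
f_j(z+su_w)={}&f_j(z)+s\langle\nabla f_j(z),u_w\rangle\\
&+s\,\kappa^{-1}\sum_{G\text{ full}}\mu(G)\lambda(G\cap E_{jw}).
\end{align*}
The last sum may be extended to all $G$, because the added terms vanish. If $j\ne w$, then $E_{jw}\ne V$, and the sum is $0$ by~\eqref{eq:mob}. If $j=w$, it is $\kappa$. This proves~\eqref{eq:seed}. Finally, $y_{w,G}(u_w)=\lambda(G)\mathbf 1$ for full $G$, so~\eqref{eq:grad} gives~\eqref{eq:diag}.
\end{proof}

By~\eqref{eq:seed} and~\eqref{eq:diag},
\begin{equation}\label{eq:shift}
f_w(z+su_w)=f_w(z)+s .
\end{equation}
In particular, $f_w(z)$ is uniform over $\F_p$ when $z$ is uniform over $\F_p^t$.

\subsection{A Sparse Multilinear Polynomial}
We next need a polynomial that is rarely nonzero, but whose value at almost every point can be changed by altering $d$ variables. It should be multilinear, so that the corrections have degree at most $d$. The construction below is an algebraic analogue of Talagrand's random disjunction of conjunctions~\cite{Tal}.

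Let $\mathcal I$ be a family of $N$ distinct $d$-subsets of $[n]$. For a function $\Phi:\F_p^n\to\F_p$, call a point $x$ \emph{stuck} if $\Phi(x-s)=\Phi(x)$ for every $s\in\F_p^n$ whose support lies in a member of $\mathcal I$.

\begin{lemma}\label{lem:sparse}
For $0<\rho\le1/2$, there is a random multilinear polynomial $\Phi$ over $\F_p$ such that, for every $x\in\F_p^n$,
\[
\PP(\Phi(x)\ne0)\le\rho,\qquad
\PP(x\text{ is stuck})\le e^{-N\rho/(2p^d)} .
\]
\end{lemma}

\begin{proof}
Include each $a\in\F_p^n$ in a set $\mathcal A$ independently with probability $\rho/(p-1)^n$, and put
\[
\Phi(x)=\sum_{a\in\mathcal A}\ \prod_{i=1}^n(x_i-a_i).
\]
Fix $x$, and let $O_a=\{i:a_i=x_i\}$. Only the $(p-1)^n$ vectors with $O_a=\emptyset$ can contribute to $\Phi(x)$. The union bound gives the first inequality.

For $I\in\mathcal I$, the mixed derivative with respect to the variables in $I$ is
\[
\partial_I\Phi(x)=\sum_{a\in\mathcal A:\ O_a\subseteq I}\ \prod_{i\notin I}(x_i-a_i),
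\]
and every term of this sum is nonzero. Condition on the membership in $\mathcal A$ of all vectors $a$ with $|O_a|<d$. Then $\partial_I\Phi(x)$ is a constant plus the contribution of the vectors with $O_a=I$. These derivatives are therefore conditionally independent for different $I$.

The expected number of vectors in $\mathcal A$ with $O_a=I$ is $\beta=\rho/(p-1)^d\le1/2$. There is no such vector with probability at least $1-\beta$, and there is exactly one with probability at least $\beta(1-\beta)$. The first event gives $\partial_I\Phi(x)\ne0$ if the constant is nonzero, and the second does so if the constant is zero. In both cases, $\partial_I\Phi(x)\ne0$ with conditional probability at least $\beta/2$.

Since $\Phi$ is multilinear, $\partial_I\Phi(x)$ equals the iterated unit difference of $\Phi$ at $x$ in the variables of $I$. Thus all $N$ derivatives vanish if $x$ is stuck. This has probability at most $(1-\beta/2)^N\le e^{-N\rho/(2p^d)}$.
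\end{proof}

\subsection{The Public Code}
Let $K_0=0$ and $K_i=\min\{K,\lfloor3K_{i-1}/2\rfloor+1\}$, and let $r$ be the first index with $K_r=K$. Then $r=O(\log K)$. The intervals $J_i=[K_i]\setminus[K_{i-1}]$, $i\in[r]$, partition $[K]$, and $|J_i|\le1+K_{i-1}/2$. Set
\[
\rho=\frac{M}{8rK},\quad
N=\left\lceil\frac{2p^d\ln(4K)}{\rho}\right\rceil,\quad
n=d\lceil N^{1/d}\rceil .
\]
Since $\binom nd\ge(n/d)^d\ge N$, we can fix a family $\mathcal I$ of $N$ distinct $d$-subsets of $[n]$.

Take $t$, $u_w$, and $f_j$ from Lemma~\ref{lem:seed}. A \emph{key} is a tuple $z=(z_1,\dots,z_n)$ of seeds $z_i\in\F_p^t$. For a key $z$ and a polynomial $\Phi$ in $n$ variables, put
\begin{align*}
x_j(z)&=(f_j(z_1),\dots,f_j(z_n)),\\
U(z)&=\{j\in[K]:\Phi(x_j(z))\ne0\}.
\end{align*}

\begin{lemma}\label{lem:code}
There exist a multilinear polynomial $\Phi$ and a set $\mathcal G$ of at least $p^{nt}/2$ keys such that, for every $z\in\mathcal G$:
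\begin{enumerate}
\item[(a)] None of the points $x_1(z),\dots,x_K(z)$ is stuck.
\item[(b)] There is a union $P(z)$ of some of the intervals $J_1,\dots,J_r$ such that $|U(z)\cup P(z)|=M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\Phi$ as in Lemma~\ref{lem:sparse}, and draw a uniform key $z$ independently. Each $j$ lies in $U(z)$ with probability at most $\rho$. By Markov's inequality and the union bound,
\begin{align*}
\PP(|U(z)|>M)&\le\rho K/M\le1/8,\\
\PP(\exists i\in[r]:|U(z)\cap[K_i]|>K_i/2)&\le2\rho r\le1/8,\\
\PP(\exists j\in[K]:x_j(z)\text{ is stuck})&\le1/4 .
\end{align*}
Hence, for some fixed $\Phi$, at least half of the keys avoid all three events. Let $\mathcal G$ be the set of these keys. Then (a) holds.

For $z\in\mathcal G$, put $a_i=|J_i\setminus U(z)|$. Since $z$ avoids the second event,
\[
a_i\le1+K_{i-1}/2\le1+a_1+\dots+a_{i-1}.
\]
By induction on $i$, every integer from $0$ to $a_1+\dots+a_i$ is a subset sum of $a_1,\dots,a_i$. Moreover,
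\[
0\le M-|U(z)|\le K-|U(z)|=a_1+\dots+a_r .
\]
Thus $M-|U(z)|$ is a subset sum, which proves (b).
\end{proof}

Fix $\Phi$, $\mathcal G$, and the sets $P(z)$, and make them public. For $z\in\mathcal G$, define
\[
c_j(z)=\begin{cases}1,& j\in P(z),\\ \Phi(x_j(z)),& j\notin P(z).\end{cases}
\]
Exactly $M$ of these coefficients are nonzero. From now on, message indices are taken modulo $K$. The public code has one position for each pair $(z,\theta)\in\mathcal G\times\mathbb Z_K$, and the symbol in this position is
\[
Y=\sum_{j=1}^Kc_j(z)X_{j+\theta}.
\]

The prior is obtained by choosing $(z,\theta)$ uniformly. The cyclic shift $\theta$ makes $\bW$ uniform over $[K]$. We assume that the user knows $(z,\theta)$. A user who knows only $\bC$ can draw a uniform position with that coefficient vector, which gives the same joint distribution.

\subsection{Proof of Theorem~\ref{thm:ach}}
A \emph{request} is a tuple $(\theta,I,s,z')$, where $\theta\in\mathbb Z_K$, $I\in\mathcal I$, the vector $s\in\F_p^n$ has its support in $I$, and $z'$ is any key. The set $\mathcal R$ of requests has size $KNp^{d}p^{nt}$.

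\emph{Shift-and-Correct Protocol:} Let $(z,\theta)$ be the user's position and $W$ its demand index, and put $w=W-\theta$. Since $c_w(z)=0$, we have $w\notin P(z)$ and $\Phi(x_w(z))=0$.

\emph{Step 1:} By Lemma~\ref{lem:code}(a), there are $I\in\mathcal I$ and a vector $s$ with support in $I$ such that
\[
\gamma=\Phi(x_w(z)-s)\ne0 .
\]
The user takes the first such pair $(I,s)$ in a fixed public order, and puts $z'_i=z_i-s_iu_w$ for $i\in[n]$. We call $(\theta,I,s,z')$ the \emph{true request}.

For $W'\in[K]$, let $\mathcal R_{W'}$ be the set of true requests that this rule produces for the demand $W'$, as the position ranges over all those whose support avoids $W'$. These sets are public.

\emph{Step 2:} The user draws a sequence of independent uniform requests from $\mathcal R$, and replaces the first term that lies in $\mathcal R_W$ by the true request. The query is the shortest initial segment of the resulting sequence that meets each of $\mathcal R_1,\dots,\mathcal R_K$.

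\emph{Step 3:} For each request $(\theta,I,s,z')$ in the query, the server forms the following polynomials in a vector $v$ of $t$ variables:
\[
\Psi_j(v)=\Phi\Bigl(\bigl(f_j(z'_i)+s_i\langle\nabla f_j(z'_i),v\rangle\bigr)_{i\in[n]}\Bigr),\quad j\in[K].
\]
For each $i\in[r]$, it returns the sum $\sum_{j\in J_i}X_{j+\theta}$ and the coefficients of the polynomial
\[
\sum_{j\in J_i}\Psi_j(v)X_{j+\theta}.
\]

\emph{Step 4:} From the part of the answer that belongs to the true request, the user computes
\begin{equation}\label{eq:decode}
\sum_{j\in P(z)}X_{j+\theta}+\sum_{j\notin P(z)}\Psi_j(u_w)X_{j+\theta}.
\end{equation}
This is possible because $P(z)$ is a union of intervals $J_i$. The user then subtracts $Y$ and divides by $\gamma$.

\begin{lemma}\label{lem:protocol}
The Shift-and-Correct protocol satisfies the recoverability and privacy conditions, and it attains the bounds of Theorem~\ref{thm:ach}.
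\end{lemma}

\begin{proof}
\emph{Recoverability.}
For the true request, $z_i=z'_i+s_iu_w$. If $j\ne w$, then~\eqref{eq:seed} gives $\Psi_j(u_w)=\Phi(x_j(z))$. For $j=w$, equations~\eqref{eq:diag} and~\eqref{eq:shift} give
\[
\Psi_w(u_w)=\Phi(x_w(z'))=\Phi(x_w(z)-s)=\gamma .
\]
Since $w\notin P(z)$ and $c_w(z)=0$, the quantity~\eqref{eq:decode} equals $Y+\gamma X_W$. Thus Step~4 returns $X_W$. In particular, $X_W$ is a linear combination of $Y$ and the answer symbols, and such a combination can be found from $(\bQ,\bW,\bC)$ alone.

\emph{Privacy.}
Condition on $\bW=W$. The position $(z,\theta)$ is then uniform over the pairs with $c_{W-\theta}(z)=0$. There are $|\mathcal G|(K-M)$ such pairs. For fixed $W$, the true request determines the position, because $z_i=z'_i+s_iu_{W-\theta}$. Hence the true request is uniform over $\mathcal R_W$, and
\begin{equation}\label{eq:alpha}
\alpha=\frac{|\mathcal R_W|}{|\mathcal R|}=\frac{|\mathcal G|(K-M)}{KNp^dp^{nt}}\ge\frac1{4Np^d}.
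\end{equation}
Note that $\alpha$ does not depend on $W$.

In the sequence drawn in Step~2, the first term that lies in $\mathcal R_W$ is uniform over $\mathcal R_W$, independently of its place and of all the other terms. Replacing it by the true request therefore preserves the distribution of the sequence. So, for every $W$, the resulting sequence consists of independent uniform requests. The stopping rule does not involve $W$, and hence $\bQ$ is independent of $\bW$. Since $\bW$ is uniform and $(\bW,\bQ)$ is independent of the messages, the privacy condition holds.

\emph{Download.}
Let $\xi$ be the number of requests in the query. By the union bound, $\PP(\xi>i)\le\min\{1,K(1-\alpha)^i\}$. Summing over $i\ge0$ and using~\eqref{eq:alpha},
\[
\mathbb E[\xi]\le\left\lceil\frac{\ln K}{\alpha}\right\rceil+\frac1\alpha\le4Np^d(\ln K+2).
\]
The polynomial $\Phi$ is multilinear. In $\Psi_j$, at most $d$ of its arguments depend on $v$, and each of them is affine in $v$. Thus $\Psi_j$ has degree at most $d$, and it has at most $(t+1)^d$ coefficients. Therefore
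\[
D\le4Np^d(\ln K+2)\,r\,\bigl((t+1)^d+1\bigr).
\]
We have $N=O(p^d(K/M)\log^2K)$, $r=O(\log K)$, and $t\le p^{O(k)}K^{1/k}$. Hence the right side is at most $D_0$.

\emph{Secret and query lengths.}
The code has at most $Kp^{nt}$ positions, and
\[
n=O\bigl(dp\,(K/M)^{1/d}\log^2K\bigr).
\]
It follows that $H(\bC)\le\log K+nt\log p\le H_0$. Since $N\le2^n$ and $d\le n$, a request can be written with $O(H_0)$ bits. Finally, $\mathbb E[\xi]\le D_0$, so the average query length is $O(D_0H_0)$ bits.
\end{proof}

\end{document}
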